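\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\tc}{\mathbb{C}}
\newcommand{\fm}{f_{\mathsf{mksp}}}

\title{A Short Proof of the Makespan Bound for\\
Communication-Aware Scheduling on Related Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Earliest Time First (GETF), due to Su, Ren, Vardi and Wierman,
schedules precedence-constrained tasks on $m$ related machines with
machine-dependent communication times. We give a one-page proof that, with
their group assignment rule and any tie-breaking, its makespan is at most
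$O(\log m/\log\log m)\,\OPT+C$. Here $\OPT$ is the optimal makespan without
communication, and $C$ is the worst-case communication time along a chain
traced back through the predecessors whose data can arrive last. The original
statement traces the chain through the predecessors that finish last, and a
four-task example shows that it is false in that form. For such chains our
proof gives the bound once each edge is charged the largest worst-case delay
entering the same task.
\end{abstract}

\section{Introduction}

This paper concerns the makespan of a set of precedence-constrained tasks on
machines of different speeds, when the time needed to pass data between two
tasks depends on where they run.

Without communication, Graham \cite{graham} showed that list scheduling is a
$(2-1/m)$-approximation on $m$ identical machines. For related machines, Chudak
and Shmoys \cite{cs} obtained the ratio $O(\log m)$ by grouping machines of
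similar speed and using a linear program (LP) to send each task to a group. Li
\cite{li} widened the groups and reached $O(\log m/\log\log m)$. With
communication, Hwang, Chow, Anger and Lee \cite{hwang} proved that on identical
machines the Earliest Time First (ETF) rule finishes by $(2-1/m)\OPT+C$, where
$\OPT$ ignores communication and $C$ is the communication time of a chain.

Su, Ren, Vardi and Wierman \cite{su} joined these two lines of work in their
scheduler GETF. Their main theorem \cite[Theorem 4.1]{su} bounds its makespan by
$O(\log m/\log\log m)\OPT+C$.\footnote{All references to \cite{su} are to the
arXiv version of 2020. We have not examined any later version.} The proof goes
through a Separation Principle, which cuts the time axis into one class for a
chain and one for each group, bounds the idle time of every machine within its
class, and averages these idle times with the speeds as weights. Two lemmas
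about the LP then finish the argument.

\textbf{Contributions.} We give a shorter proof, in which no idle time is
measured or averaged. At any moment, the first unfinished task of a chain is
running, or is waiting for data, or finds its whole group busy. This bounds the
makespan by the communication term plus two sums, and a single computation
compares both sums with the LP. Thus a direct split of time into ``chain time''
and ``busy time'' suffices, although \cite[Section 5.1]{su} suggests that such a
split does not extend to related machines. The proof quotes no earlier result.

One definition has to be corrected. In \cite{su} the chain is traced back
through the predecessors that \emph{finish} last, and with this choice the
theorem is false (Example~\ref{ex:chain}). We prove it for every chain traced
back through the predecessors whose \emph{data can arrive} last. Nothing else
changes: we keep the algorithm, the group assignment rule, arbitrary
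tie-breaking, the order of the ratio, the formula for $C$ and its coefficient
$1$. In particular, we obtain the result as announced in the introduction of
\cite{su}, where $C$ is the communication time of some chain. The same proof
covers the original chains if each edge is charged the largest worst-case delay
entering the same task.

\textbf{Related literature.} The devices we use are known. Covering time by a
chain and by busy periods is Graham's argument \cite{graham}. It was carried
over to typed tasks by Jaffe \cite{jaffe}, to speed groups by Chudak and Shmoys
\cite{cs}, and to communication delays on identical machines in
\cite{lee,hwang}. Munier, Queyranne and Schulz \cite{mqs} analyzed list
scheduling with fixed delays on the edges. Closest to the first step of our
proof is a remark of Chen \cite[Section 2.1]{chen}. For several types of
identical processors, with delays on the edges between types, Chen notes that a
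Graham-type bound survives if the chain follows the predecessor whose data
arrives last. That remark does not treat GETF, unequal speeds within a group, or
delays that depend on the individual machines. The second step of our proof
condenses the rounding estimates of \cite{cs,li}, which appear in \cite{su} as
Lemmas 5.2 and 5.3. The third is the standard argument for discarding slow
machines \cite{cs,li}. Our contribution is the short, complete derivation and
the correction of the statement.

A different line of work compares with the optimum that includes communication,
under restricted delay models and with polylogarithmic ratios
\cite{maiti,davies,rsy}. We do not address that benchmark.

\section{Problem formulation}\label{sec:model}

The tasks are the vertices of a directed acyclic graph $G=(V,E)$. Task $j$ has
size $w_j>0$. An edge $(p,j)$ carries $w_{p,j}\ge0$ units of data, and we call
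$p$ a \emph{predecessor} of $j$. There are $m$ machines. Machine $i$ has speed
$s_i>0$, and data moves from machine $i'$ to machine $i$ at speed
$s_{i',i}\in(0,\infty]$, where $i'=i$ is allowed.\footnote{The proofs use only
that delays are nonnegative. A missing link can be given infinite delay,
provided that GETF still starts every task at a finite time.}

A schedule gives each task a machine $h(j)$ and a starting time $t(j)\ge0$. The
task occupies its machine throughout $[t(j),F_j)$, where
$F_j=t(j)+w_j/s_{h(j)}$. Tasks on one machine may not overlap, and every edge
$(p,j)$ requires $t(j)\ge F_p+w_{p,j}/s_{h(p),h(j)}$. The makespan is
$\Cmax=\max_jF_j$. We write $\OPT$ for the least makespan on all $m$ machines
when every delay is set to zero; this is $\OPT^{(i)}$ in \cite{su}.

Now fix a schedule in which each task $j$ is confined to a group $f(j)$ of
machines. Define the \emph{worst-case delay} of an edge and the \emph{ready
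time} of a task by
\[
 d(p,j)=\max_{i\in f(j)}\frac{w_{p,j}}{s_{h(p),i}},
 \qquad
 r_j=\max_{(p,j)\in E}\bigl(F_p+d(p,j)\bigr),
\]
with $r_j=0$ if $j$ has no predecessor. By time $r_j$, the data for $j$ can
reach any machine in $f(j)$.

A \emph{final chain} is a directed path $\tc=(c_1,\dots,c_N)$ in $G$ such that
$c_1$ has no predecessor and $F_{c_N}=\Cmax$. Its \emph{communication time} $C$,
defined as in \cite{su}, and its \emph{data wait} $\Delta$ are
\[
 C=\sum_{a=2}^N d(c_{a-1},c_a),
 \qquad
 \Delta=\sum_{a=2}^N\bigl(r_{c_a}-F_{c_{a-1}}\bigr).
\]
A final chain is \emph{terminal by arrival} if each $c_{a-1}$ maximizes
$F_p+d(p,c_a)$ over the predecessors $p$ of $c_a$. It is \emph{terminal by
completion} if each $c_{a-1}$ maximizes $F_p$; these are the terminal chains of
\cite{su}. Both kinds exist and are found by walking backwards from a task that
finishes last.

\section{Generalized Earliest Time First (GETF) Scheduling}

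We recall the algorithm of \cite{su}. It is given disjoint groups of machines
and a nonempty group $f(j)$ for each task. It repeats the following steps until
all tasks are placed.
\begin{enumerate}
\item Let $A$ be the set of unplaced tasks whose predecessors are all placed.
\item For each $j\in A$ and $i\in f(j)$, find the earliest time at which $j$ can
start on $i$, given the tasks already placed.
\item Choose a pair $(j,i)$ for which this time is smallest, breaking ties
arbitrarily, and place $j$ on $i$ at that time.
\end{enumerate}

\subsection{A Group Assignment Rule for Makespan}

Let $m\ge3$, and put
\[
 \gamma=\frac{\log m}{\log\log m}>1,
 \qquad
 K=\lceil\log_\gamma m\rceil=O\!\left(\frac{\log m}{\log\log m}\right),
\]
with natural logarithms. (The proof works for any $\gamma>1$ and $m\ge2$.) Scale
the task sizes and machine speeds together so that the largest speed is $m$, and
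discard the machines of speed below $1$. For $1\le k\le K$, group $M_k$ consists
of the machines with speed in $[\gamma^{k-1},\gamma^k)$. The last interval is
closed on the right, so $M_K$ contains the fastest machine.

Let $(x^*,y^*,T^*)$ be any optimal solution of the following LP, in which $i$
ranges over the retained machines: minimize $T$ over $x\ge0$, $y$ and $T$
subject to
\begin{subequations}
\begin{align}
 \textstyle\sum_i x_{i,j}&=1 && (j\in V),\label{lp:assign}\\
 \textstyle w_j\sum_i x_{i,j}/s_i&\le y_j && (j\in V),\label{lp:first}\\
 \textstyle y_p+w_j\sum_i x_{i,j}/s_i&\le y_j && ((p,j)\in E),\label{lp:prec}\\
 \textstyle\sum_j w_jx_{i,j}&\le s_iT && (\text{all } i),\label{lp:load}\\
 y_j&\le T && (j\in V).\label{lp:last}
\end{align}
\end{subequations}
View $(x^*_{i,j})_i$ as a unit of mass spread over the machines. Let $\ell_j$ be
the largest $\ell$ such that $M_\ell\cup\dots\cup M_K$ carries at least half of
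this mass. The rule $\fm$ sends $j$ to a group of largest total speed among
$M_{\ell_j},\dots,M_K$.

\subsection{A Comparison of the Two Kinds of Terminal Chain}

The following instance shows why the choice of chain matters.

\begin{example}\label{ex:chain}
Take $m\ge3$ identical machines, which form a single group. Let $s_{i',i}=1$ for
$i'\ne i$, and let communication within a machine be free. Four tasks $u,u',v,z$
have running times $1,1,2,1$. The edges $(u,z)$ and $(u',z)$ each carry $L>2$
units of data, and the edge $(v,z)$ carries one unit.

Under any tie-breaking, GETF starts $u$, $u'$ and $v$ at time $0$ on three
different machines. Wherever $z$ runs, it needs data from $u$ or $u'$ on another
machine, so it starts at time $L+1$. Hence $\Cmax=L+2$, while $\OPT=3$. The only
chain that is terminal by completion is $(v,z)$, and it has $C=1$. As $L$ is
arbitrary, no bound of the form $\rho(m)\OPT+C$ holds for this chain. The chains
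that are terminal by arrival are $(u,z)$ and $(u',z)$, and they have $C=L$.
\end{example}

The example contradicts Theorem 4.1, Proposition 4.2 and the Separation
Principle of \cite{su} as written. The faulty step is part (iii) of the proof of
that principle. It bounds the idle time between consecutive chain tasks by the
delay of the edge joining them, but the later task may be waiting for data on
another edge.

\section{Results}

\subsection{Makespan}

We state one bound for all final chains and then specialize it to each kind of
terminal chain.

\begin{theorem}\label{thm:main}
Let $m\ge3$, and consider a schedule produced by GETF with the rule $\fm$ and any
tie-breaking. Every final chain satisfies
\begin{equation}\label{eq:main}
 \Cmax\le4(\gamma+K)\,\OPT+\Delta .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] every chain that is terminal by arrival satisfies
\[
 \Cmax\le O(\log m/\log\log m)\,\OPT+C;
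\]
\item[(b)] every chain that is terminal by completion satisfies the same bound
with $C$ replaced by $C^+=\sum_{a=2}^N\max_{(p,c_a)\in E}d(p,c_a)$.
\end{enumerate}
\end{theorem}

Example~\ref{ex:chain} shows that the coefficient of $C$ in (a) cannot be
lowered. Part (b) gives the literal statement of \cite{su} whenever $C^+=C$, for
instance when $G$ is an out-tree or all edges have the same worst-case delay.

On identical machines, the first step of the proof alone yields a bound of the
form obtained in \cite{hwang}.

\begin{proposition}\label{prop:identical}
Suppose that the machines are identical and form one group. In any GETF
schedule, every final chain satisfies $\Cmax\le(2-1/m)\OPT+\Delta$. For a chain
that is terminal by arrival, $\Delta=C$.
\end{proposition}

\subsection{Total Weighted Completion Time}

There is also a companion statement \cite[Theorem 4.3]{su} for the objective
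$\sum_j\omega_jF_j$, with the ratio $O(\log m/\log\log m)$ and an additive
communication term. We do not prove it, because it fails even without
communication.

\begin{example}
Take $m\ge3$ identical machines, so that the group assignment plays no role, and
let no edge carry data. A task $u$ of running time $1$ precedes $m$ tasks of
running time $1$ and weight $1$. A further $m-1$ tasks have running time $m+1$
and no predecessors, and one last task follows all the others. All unspecified
weights are $0$.

Under any tie-breaking, GETF starts $u$ and the long tasks at time $0$. The
weighted tasks then share one machine and finish at times $2,\dots,m+1$, at a
cost of $m(m+3)/2$. Postponing the long tasks gives cost $2m$. The ratio is
therefore at least $(m+3)/4$.
\end{example}

\section{Proofs}

We first record the one property of GETF that we need. It holds for every group
assignment and every tie-breaking rule.

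\subsection{The Greedy Property}

\begin{lemma}\label{lem:busy}
If $r_j\le\tau<t(j)$, then every machine in $f(j)$ is busy at time $\tau$.
\end{lemma}

\begin{proof}
GETF places tasks in nondecreasing order of starting time. Indeed, placing a
task never lets another member of $A$ start sooner, and any task that newly
enters $A$ must wait for the one just placed. So we may pause GETF when it has
placed exactly the tasks that start by time $\tau$. At this point $j\in A$,
since its predecessors finish by $r_j\le\tau$. A machine of $f(j)$ that is idle
at $\tau$ has nothing placed on it from $\tau$ onwards, so $j$ could start there
at $\tau$. But the next task that GETF places starts after $\tau$, which
contradicts its greedy choice.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a final chain $\tc$. For a retained machine $i$, let $S_i$ be the total
speed of the group that contains $i$.

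\medskip\noindent\textit{(i) Account for each moment.}
Given $\tau\in[0,\Cmax)$, let $j=c_a$ be the first task of $\tc$ with
$F_j>\tau$. At least one of the following holds.
\begin{itemize}
\item $\tau<r_j$. Then $a\ge2$ and $\tau\in[F_{c_{a-1}},r_{c_a})$. These
intervals have total length $\Delta$.
\item $\tau\ge t(j)$. Then a task of $\tc$ is running.
\item $r_j\le\tau<t(j)$. Then a whole group is busy, by Lemma~\ref{lem:busy}.
\end{itemize}
The time for which a whole group is busy is at most the total size of its tasks
divided by its total speed. Adding the three cases gives
\begin{equation}\label{eq:cover}
 \Cmax\le\Delta+\sum_{j\in\tc}\frac{w_j}{s_{h(j)}}
              +\sum_{j\in V}\frac{w_j}{S_{h(j)}} .
\end{equation}

\noindent\textit{(ii) Compare with the LP.}
Fix any task $j$. By the maximality of $\ell_j$, at least half of its mass lies
on $M_1\cup\dots\cup M_{\ell_j}$, where
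$s_i\le\gamma^{\ell_j}\le\gamma s_{h(j)}$. At least half also lies on
$M_{\ell_j}\cup\dots\cup M_K$, where $S_i\le S_{h(j)}$ by the choice of
$\fm(j)$. These two facts give, respectively,
\[
 \frac1{s_{h(j)}}\le2\gamma\sum_i\frac{x^*_{i,j}}{s_i}
 \qquad\text{and}\qquad
 \frac1{S_{h(j)}}\le2\sum_i\frac{x^*_{i,j}}{S_i}.
\]
Substituting into \eqref{eq:cover},
\begin{align*}
 \Cmax-\Delta
 &\le2\gamma\sum_{j\in\tc}w_j\sum_i\frac{x^*_{i,j}}{s_i}
    +2\sum_i\frac1{S_i}\sum_{j\in V}w_jx^*_{i,j}\\
 &\le2\gamma T^*+2T^*\sum_i\frac{s_i}{S_i}
 \;\le\;2(\gamma+K)T^*.
\end{align*}
In the second inequality, the first term telescopes along $\tc$ by
\eqref{lp:first}, \eqref{lp:prec} and \eqref{lp:last}, and the second term is
bounded by \eqref{lp:load}. The last inequality holds because the ratios
$s_i/S_i$ sum to $1$ within each nonempty group.

\medskip\noindent\textit{(iii) Compare the LP with the optimum.}
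Take an optimal schedule without delays, and let $y_j$ be its completion times.
Let $x$ put each task on its machine in that schedule, or on one fixed fastest
machine if its own was discarded. No running time grows, so
\eqref{lp:assign}--\eqref{lp:prec} hold, and $y_j\le\OPT$. In that schedule,
machine $i$ performs at most $s_i\OPT$ work. The discarded machines have total
speed less than $m$, so the fastest machine, whose speed is $m$, receives at
most $m\OPT$ extra work. Hence $(x,y,2\OPT)$ is feasible, and $T^*\le2\OPT$.
This proves \eqref{eq:main}.

\medskip
If $\tc$ is terminal by arrival, then $r_{c_a}-F_{c_{a-1}}=d(c_{a-1},c_a)$ for
each $a\ge2$. So $\Delta=C$, which gives (a). If $\tc$ is terminal by
completion, then $r_{c_a}\le F_{c_{a-1}}+\max_{(p,c_a)\in E}d(p,c_a)$. So
$\Delta\le C^+$, which gives (b). \qed

\subsection{Proof of Proposition \ref{prop:identical}}

Let $W$ be the total running time of all tasks and $P$ that of the chain, so
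that $W/m\le\OPT$ and $P\le\OPT$. In the third case of step (i), all $m$
machines are busy and no task of the chain is running. That case therefore lasts
at most $(W-P)/m$ in total, and
\[
 \Cmax\le\Delta+P+\frac{W-P}{m}\le\Delta+\Bigl(2-\frac1m\Bigr)\OPT .
\]
The identity $\Delta=C$ follows from the definitions, as above. \qed

\section{Concluding Remarks}

Once the chain follows the arrival of data, the makespan bound for GETF needs
only Graham's accounting and one computation with the LP. The scheduler enters
the proof only through the condition $h(j)\in\fm(j)$ and the conclusion of
Lemma~\ref{lem:busy}. Theorem~\ref{thm:main} therefore holds for every schedule
with these two properties. For example, it covers a dispatcher that holds each
task until its ready time and then starts waiting tasks, in any order, as
machines of their groups become free.

We have not determined whether some modification of GETF achieves the bound
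proposed in \cite{su} for total weighted completion time. By the second example,
changing the tie-breaking rule is not enough.

\end{document}
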